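\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rema}{Remark}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Uniform Bounds for Sequential and Parallel\\ Constrained Max-value Entropy Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CMES-IBO is a constrained Bayesian optimization method that maximizes a $K$-sample Monte Carlo (MC) estimate of a lower bound on mutual information.
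Its existing guarantee concerns one fixed input: each sample has variance at most $2$, and the estimate concentrates exponentially with an unspecified constant.
We show that the optimal variance bound is $1.3215\ldots$, and we determine the optimal exponents of both tails at every deviation level.
We then prove that the same bounds hold for the largest error over the whole input domain, measured from its mean.
For sequential queries this mean is below $1.88/\sqrt K$ for every domain, dimension, kernel and number of constraints, so the guarantee extends to the query that the method selects.
For parallel queries, with $q\ge1$ pending points and $C$ constraints, the worst-case uniform error is of exact order $\min\{1,\sqrt{\Gamma/K}\}$, where $\Gamma=C(1+(q-1)\log\log(C+15))$.
\end{abstract}

\section{Introduction}

Constrained Bayesian optimization (BO) searches for the best feasible input when the objective and the constraints are expensive to observe.
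Max-value entropy search (MES) \citep{Wang2017} rates a query by the mutual information (MI) between its outcome and the optimal value.
For constrained problems, \citet{Takeno2022} derived a lower bound $L(\x)$ of this MI.
Their method, CMES-IBO, maximizes a Monte Carlo (MC) estimate $\alpha(\x)$ of $L(\x)$.
Each of the $K$ samples requires solving a constrained optimization problem, so it matters how large $K$ must be.

The main theorem of \citet[Theorem~4.1]{Takeno2022} states that, for each fixed $\x$, one sample has variance at most $2$ and
\begin{align}
\Pr\{|\alpha(\x)-L(\x)|\ge\xi\}\le
\min\Bigl\{\frac{2}{K\xi^2},\ 2\exp\Bigl[-AK\min\Bigl(\frac{\xi^2}{B^2},\frac{\xi}{B}\Bigr)\Bigr]\Bigr\}
\label{eq:old}
\end{align}
for absolute constants $A$ and $B$.
This does not identify the best variance constant or exponent.
It also does not apply to the selected query, which is a function of the samples.
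A union bound over inputs would cover that query, but would introduce a dependence on the domain that \eqref{eq:old} does not have.

This paper settles both issues. Our contributions are the following:
\begin{enumerate}
\item We find the optimal variance constant and the optimal exponents of both tails, and prove that they also govern the supremum of the error over the domain.
\item For sequential queries, we show that uniformity costs an additive term below $1.88/\sqrt K$. We also find the exact order of the uniform error over inputs at which $L$ is small.
\item For parallel queries, we show that no problem-independent uniform rate exists, and we give matching upper and lower bounds in $K$, the number of pending points and the number of constraints.
\end{enumerate}

\section{Preliminary}

Let the objective $f$ and the constraints $g_1,\dots,g_C$ be independent Gaussian processes (GPs) on $\cX$.
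All probabilities are conditional on the past data.
An input is feasible if $g_c(\x)\ge z_c$ for all $c$.
Let $f_*\in[-\infty,\infty)$ be the supremum of $f$ over feasible inputs, with $\sup\emptyset=-\infty$.
Fix $q\ge0$ pending inputs, and let $\cH$ collect the values of $f,g_1,\dots,g_C$ at them.
The sequential setting is $q=0$.
Define
\begin{align*}
Z_{\x}(b\mid\cH)&\coloneqq\Pr\{f(\x)>b,\ g_c(\x)\ge z_c\text{ for all }c\mid\cH\},\\
D_{\x}&\coloneqq-\log\bigl(1-Z_{\x}(f_*\mid\cH)\bigr),\qquad L(\x)\coloneqq\EE[D_{\x}].
\end{align*}
The CMES-IBO acquisition function $\alpha(\x)$ is the average of $D_{\x}$ over $K$ samples of $(f_*,\cH)$, shared by all $\x$.
As in \eqref{eq:old}, the samples are exact and independent.
In particular, they are drawn after the pending inputs have been fixed.
We study
\[
W^{\pm}\coloneqq\sup_{\x\in\cX}\pm\bigl(\alpha(\x)-L(\x)\bigr),\qquad W\coloneqq\sup_{\x\in\cX}|\alpha(\x)-L(\x)|.
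\]
We make the usual separability assumption that suprema over inputs can be restricted to a countable set.

For $q\ge0$ and $C\ge1$, let $\cP(q,C)$ be the set of all such problems, with arbitrary domain, thresholds, pending inputs, and GP means and covariances.
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.
We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

\section{Sharp Bounds for Estimation Variability}

\subsection{Uniform Concentration}

Let $M\sim{\rm Exp}(1)$ and $Y_a\coloneqq M\one\{M>a\}$ for $a\in[0,\infty]$.
The mean $m_a=(1+a)e^{-a}$ of $Y_a$ decreases from $1$ to $0$.
The largest variance in this family is
\[
v_*\coloneqq\max_{a\ge0}\bigl\{(a^2+2a+2)e^{-a}-(1+a)^2e^{-2a}\bigr\}=1.3215\ldots,
\]
attained at the unique root $a=1.2729\ldots$ of $a=2(1+a)e^{-a}$.
For $\lambda<1$ and $y\in\RR$, define
\begin{align*}
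\Lambda_a(\lambda)&\coloneqq\log\EE\bigl[e^{\lambda(Y_a-m_a)}\bigr]
=\log\Bigl(1-e^{-a}+\frac{e^{-(1-\lambda)a}}{1-\lambda}\Bigr)-\lambda m_a,\\
\Lambda(\lambda)&\coloneqq\max_{a\in[0,\infty]}\Lambda_a(\lambda),\qquad
I(y)\coloneqq\sup_{\lambda<1}\{\lambda y-\Lambda(\lambda)\}.
\end{align*}
Our main result is the following.

\begin{theo}\label{th:main}
For every problem in $\cP(q,C)$, every $K\ge1$ and every $\xi\ge0$:
\begin{enumerate}
\item[(i)] For each $\x\in\cX$, $\ \VV[D_{\x}]\le v_*$ and $\Pr\{\pm(\alpha(\x)-L(\x))\ge\xi\}\le e^{-KI(\pm\xi)}$.
\item[(ii)] $\VV[W^\pm]\le v_*/K$ and $\Pr\{W^\pm\ge\EE[W^\pm]+\xi\}\le e^{-KI(\pm\xi)}$.
\item[(iii)] If $q=0$, then $\EE[W^\pm]\le\kappa/\sqrt K$, where $\kappa=\frac\pi4(1+2\log2)<1.88$.
\end{enumerate}
Moreover, $I(\xi)\ge\xi^2/(2(v_*+\xi))$ and $I(-\xi)\ge\xi^2/(2v_*)$.
In particular, for $q=0$,
\begin{align}
\Pr\Bigl\{\sup_{\x\in\cX}|\alpha(\x)-L(\x)|\ge\frac{1.88}{\sqrt K}+\xi\Bigr\}
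\le2\exp\Bigl(-\frac{K\xi^2}{2(v_*+\xi)}\Bigr).
\label{eq:new}
\end{align}
\end{theo}

The proof is in Appendix~\ref{app:main}.
It uses neither Gaussianity nor independence of $f,g_1,\dots,g_C$, so the theorem also holds for correlated and non-Gaussian models.
The next theorem shows that $v_*$ and $I$ cannot be improved, even for independent GPs at a single input.

\begin{theo}\label{th:opt}
Fix $q\ge0$ and $C\ge1$. Then $\sup_{\cP(q,C),\,\x}\VV[D_{\x}]=v_*$.
For every $\xi>0$, with $\xi<1$ in the case of the lower sign,
\[
\lim_{K\to\infty}\frac1K\log\sup_{\cP(q,C),\,\x}\Pr\{\pm(\alpha(\x)-L(\x))\ge\xi\}
=\lim_{K\to\infty}\frac1K\log\sup_{\cP(q,C)}\Pr\{W^\pm\ge\xi\}=-I(\pm\xi).
\]
\end{theo}

Appendix~\ref{app:opt} gives the proof.
The excluded case is trivial, since lower deviations of size at least $1$ have probability zero.

\subsection{Inputs with Small Information}

An error of order $1/\sqrt K$ is uninformative where $L$ is much smaller than that.
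On such inputs the uniform error shrinks as well.

\begin{theo}\label{th:local}
Let $C\ge1$, $0<\ell\le1$ and $K\ge\ell^{-1}\log(e/\ell)$. Then, with an empty supremum read as $0$,
\[
\sup_{\cP(0,C)}\EE\Bigl[\sup_{\x:\,L(\x)\le\ell}|\alpha(\x)-L(\x)|\Bigr]\asymp\sqrt{\frac{\ell\log(e/\ell)}{K}}.
\]
\end{theo}

This is proved in Appendix~\ref{app:local}.

\subsection{Parallelization}

Parts (i) and (ii) of Theorem~\ref{th:main} hold for every $q$, but part (iii) does not.
For $q,C\ge1$, put
\[
\tau_C\coloneqq\log\log(C+15)\ge1,\qquad \Gamma\coloneqq C\bigl(1+(q-1)\tau_C\bigr).
\]

\begin{theo}\label{th:par}
For all $q,C,K\ge1$,
\[
\sup_{\cP(q,C)}\EE[W]\asymp\min\bigl\{1,\sqrt{\Gamma/K}\bigr\}.
\]
\end{theo}

Appendix~\ref{app:par} contains the proof.
Thus, for small $\xi$, the number of samples needed for expected uniform error $\xi$ is of order $\xi^{-2}$ for the first query of a batch, $C\xi^{-2}$ for the second, and $qC\tau_C\,\xi^{-2}$ for the $(q+1)$-th when $q\ge2$.
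The input dimension and the kernel never enter.
By Theorem~\ref{th:main}(ii), an additional $O(\xi^{-2}\log(2/\delta))$ samples give error $2\xi$ with probability $1-\delta$.

\begin{rema}\label{rem:nondeg}
The lower bounds in Theorems~\ref{th:opt}--\ref{th:par} already hold among problems with a finite domain and positive definite covariances (Appendix~\ref{app:nondeg}).
\end{rema}

\section{Analysis}

\subsection{Comparison with the Existing Bound}

Theorem~\ref{th:main}(i) replaces the first term of \eqref{eq:old} by $v_*/(K\xi^2)$.
By Theorem~\ref{th:opt}, its exponents are at least as large as the one in \eqref{eq:old} for every valid choice of $A$ and $B$.
The larger change is the supremum inside the probability in \eqref{eq:new}.
For example, with $K=1000$ and $q=0$, the entire acquisition function is within $0.17$ of $L$ with probability at least $0.95$, for any problem.

The pointwise bound \eqref{eq:old} is the same for sequential and parallel queries.
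Theorem~\ref{th:par} shows that the uniform errors differ: with one pending point and $K\le C$, the expected uniform error can remain above an absolute constant, however large $K$ is.

\subsection{Quality of the Selected Query}

Let $\hat{\x}$ be a measurable maximizer of $\alpha$, and let $L_*=\sup_{\x}L(\x)$.
For each fixed $\x$, we have $L(\x)=\EE[\alpha(\x)]\le\EE[\alpha(\hat{\x})]\le\EE[L(\hat{\x})]+\EE[W^+]$.
Therefore
\[
L_*-\EE[L(\hat{\x})]\le\frac{1.88}{\sqrt K}\quad(q=0),\qquad
L_*-\EE[L(\hat{\x})]\lesssim\sqrt{\frac{\Gamma}{K}}\quad(q\ge1).
\]
For $q=0$ and $L_*>0$, Theorem~\ref{th:local} adds a relative guarantee.
For $0<\epsilon<1$, we have $\EE[L(\hat{\x})]\ge(1-\epsilon)L_*$ once $K$ exceeds an absolute constant times $\log(e/L_*)/(\epsilon^2L_*)$.

\section{Related Work}

The lower bound construction of \citet{Takeno2022} has been extended to multiple objectives and fidelities \citep{Ishikura2025,Maathuis2026,Matsumoto2026}.
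We know of no later sharpening of \eqref{eq:old}.
\citet{Takeno2024} bound the regret of one-sample MES, which is a different question from the accuracy of the estimator.

Uniform MC errors have been studied for other acquisition functions.
\citet{Balandat2020} prove convergence of sample average approximations under smoothness assumptions, with problem-dependent constants.
For a variance reduction criterion, \citet{Takeno2026} obtains the rate $\sqrt{\log|\cX|/K}$ on finite domains and $\sqrt{\log K/K}$ on compact domains under a Lipschitz condition.
For CMES-IBO, our bounds need no smoothness and have neither logarithm.

Several ideas in our proofs come from earlier work.
The domination of $D_{\x}$ by an exponential variable is due to \citet{Takeno2022}.
We use the further facts that one such variable serves all inputs and that $D_{\x}$ is monotone in it.
Comparing a stochastically bounded nonnegative variable with the upper part of its bound follows \citet{Bentkus2008}; see \citet{Davis2026} and \citet{Khribch2026} for centered variables under tail envelopes.
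The martingale step is the method of bounded differences \citep{McDiarmid1989}, whose unbounded versions include \citet{Kontorovich2014} and \citet{Maurer2021}.
Root-$K$ convergence over bounded monotone functions is classical \citep{vdV1996}, and our explicit constant comes from an identity of \citet{Kac1954}.

The parallel case leads to intersections of halfspaces.
The distribution-free complexity of $C$-fold intersections carries a factor $\log C$ \citep{Csikos2019}.
We avoid it through the Gaussian boundary estimate of \citet{Nazarov2003}, which also underlies the covers of \citet{Tikhonov2026}.
A related iterated logarithm, for one halfspace of small mass, occurs in the capacity of the negative perceptron \citep{Montanari2021}.

\section{Conclusion}

We determined the optimal variance constant and tail exponents of the CMES-IBO estimator and showed that they hold uniformly over the domain.
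We also found the exact order of the expected uniform error for sequential and parallel queries.
Our lower bounds are worst-case over GP models, so a particular kernel may allow smaller errors.
The results do not address approximate posterior sampling, reuse of samples across the steps of a batch, or the gap between $L$ and the MI.

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\subsection{A Common Envelope}

Let $F(b\mid\cH)=\Pr\{f_*\le b\mid\cH\}$ for $b\in[-\infty,\infty)$.
We may generate a sample by drawing $\cH$ and an independent $U\sim{\rm Unif}(0,1)$, and setting $f_*=\inf\{b:F(b\mid\cH)\ge U\}$.
Then $F(f_*\mid\cH)\ge U$.
A feasible $\x$ with $f(\x)>b$ forces $f_*>b$, so $Z_{\x}(b\mid\cH)\le1-F(b\mid\cH)$.
Hence, for all $\x$ simultaneously,
\begin{align}
Z_{\x}(f_*\mid\cH)\le1-U,\qquad 0\le D_{\x}\le M\coloneqq\log(1/U)\sim{\rm Exp}(1).
\label{eq:env}
\end{align}
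In particular, $0\le L\le1$.
For $q=0$, each $D_{\x}$ is a nonincreasing function of $U$ alone.
A subscript $k$ will indicate the $k$-th sample.

\begin{lem}\label{lem:cx}
Suppose that $G\ge0$ and $\Pr\{G>s\}\le e^{-s}$ for all $s\ge0$.
Then $\VV[G]\le v_*$, and $\log\EE[e^{\lambda(G-\EE G)}]\le\Lambda(\lambda)$ for all $\lambda<1$.
\end{lem}

\begin{proof}
We may assume $\EE[G]>0$. Choose $a<\infty$ with $m_a=\EE[G]$.
For $t\ge a$, we have $\EE(G-t)_+\le e^{-t}=\EE(Y_a-t)_+$.
For $t\le0$, the two expectations are equal.
On $[0,a]$, the first is convex in $t$ and the second is affine, so the inequality at the endpoints extends to the interval.
Thus $\EE(G-t)_+\le\EE(Y_a-t)_+$ for all $t$.
Since the means agree, $\EE[h(G)]\le\EE[h(Y_a)]$ for every convex $h$.
Take $h(y)=y^2$ and $h(y)=e^{\lambda y}$.
\end{proof}

\begin{lem}\label{lem:gamma}
We have $\Lambda(\lambda)\le v_*\lambda^2/(2(1-\lambda))$ for $0\le\lambda<1$, and $\Lambda(\lambda)\le v_*\lambda^2/2$ for $\lambda\le0$.
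\end{lem}

\begin{proof}
Fix $a<\infty$, and put $\beta=1-\lambda$ and $r=1/(\beta(1-e^{-a})+e^{-\beta a})$.
Under the law tilted by $e^{\lambda Y_a}$, the variable $\beta Y_a$ has density $re^{-y}$ on $(\beta a,\infty)$ and its remaining mass at $0$.
Its variance is
\[
\beta^2\Lambda_a''(\lambda)=r\,\EE[Y_{\beta a}^2]-r^2m_{\beta a}^2 .
\]
If $\beta\le1$, then $\beta(1-e^{-a})\le1-e^{-\beta a}$ and $e^{-\beta a}\ge\beta e^{-a}$, so $1\le r\le1/\beta$.
The variance is then at most $r\VV[Y_{\beta a}]\le v_*/\beta$, which gives $\Lambda_a''(\lambda)\le v_*(1-\lambda)^{-3}$.
If $\beta\ge1$, then $r\le1$, so Lemma~\ref{lem:cx} applies to the tilted variable and gives $\Lambda_a''(\lambda)\le v_*$.
Integrate twice, using $\Lambda_a(0)=\Lambda_a'(0)=0$.
\end{proof}

The choices $\lambda=\xi/(v_*+\xi)$ and $\lambda=-\xi/v_*$ give the stated lower bounds on $I$.

\subsection{Parts (i) and (ii)}

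Let $S=KW^\pm=\sup_{\x}\pm\sum_k(D_{\x,k}-L(\x))$.
Let $S_{(k)}$ be the same supremum with $D_{\x,k}$ replaced by $0$ for every $\x$.
By \eqref{eq:env}, $0\le\pm(S-S_{(k)})\le M_k$.
Write $\EE_k$ for expectation given the first $k$ samples, and put
\[
G_k=\EE_k[\pm(S-S_{(k)})]\in[0,M_k].
\]
Since $S_{(k)}$ does not involve the $k$-th sample, $\EE_k[S_{(k)}]=\EE_{k-1}[S_{(k)}]$. Therefore
\[
\EE_k[S]-\EE_{k-1}[S]=\pm(G_k-\EE_{k-1}[G_k]).
\]
Given the first $k-1$ samples, $M_k$ is still ${\rm Exp}(1)$, so Lemma~\ref{lem:cx} applies conditionally to $G_k$.
Summing the conditional variances gives $\VV[S]\le Kv_*$.
Iterating the conditional exponential bound gives
\[
\EE\bigl[e^{\pm\lambda(S-\EE S)}\bigr]\le e^{K\Lambda(\lambda)}\qquad(\lambda<1).
\]
Since $\Lambda\ge0$ and $\Lambda(0)=0$, the supremum defining $I(\pm\xi)$ can be restricted to $\pm\lambda\ge0$.
Markov's inequality now proves (ii).
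The same argument with the supremum taken over one input proves (i).

\subsection{Part (iii)}

We prove a more general estimate, which is used again in Appendix~\ref{app:local}.
Fix a sign and $\eta\ge0$. Let $\hat F$ be the empirical distribution function of $U_1,\dots,U_K$, and put $X(v)=\pm(\hat F(v)-v)-\eta v$.

\begin{lem}\label{lem:kac}
Let $q=0$. If $\psi$ is nonincreasing and $\EE[X(v)_+]\le v\psi(v)$ on $(0,1]$, then
\[
\EE\sup_{\x}\bigl(\pm(\alpha(\x)-L(\x))-\eta L(\x)\bigr)_+\le\int_0^1\psi(v)\log(1/v)\,{\rm d}v .
\]
\end{lem}

\begin{proof}
By monotonicity and \eqref{eq:env}, the set of values of $U$ with $D_{\x}>s$ is an interval $(0,v)$ or $(0,v]$ with $0\le v\le e^{-s}$.
Since $D_{\x}=\int_0^\infty\one\{D_{\x}>s\}\,{\rm d}s$,
\begin{align}
\pm(\alpha(\x)-L(\x))-\eta L(\x)\le\int_0^\infty\sup_{0\le v\le e^{-s}}X(v)\,{\rm d}s .
\label{eq:layer}
\end{align}
The right side is nonnegative and does not depend on $\x$.

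We recall Kac's identity.
Let $S_1,\dots,S_n$ be the partial sums of exchangeable integrable variables, and let $R_n=\max(0,S_1,\dots,S_n)$.
On $\{S_n\le0\}$, we have $R_n=R_{n-1}$.
On $\{S_n>0\}$, we have $R_n=S_1+\max(0,S_2-S_1,\dots,S_n-S_1)$.
Exchangeability gives $\EE[R_n]=\EE[R_{n-1}]+\EE(S_n)_+/n$, and so $\EE[R_n]=\sum_{j\le n}\EE(S_j)_+/j$.

The increments of $X$ on an equally spaced grid are exchangeable. For $0<u\le1$ we obtain
\[
\EE\max_{0\le j\le n}X(ju/n)\le\sum_{j=1}^n\frac un\,\psi(ju/n)\le\int_0^u\psi(v)\,{\rm d}v .
\]
Along $n=2^i$, these maxima increase to $\sup_{v\le u}X(v)$, because $X$ is right-continuous.
Take expectations in \eqref{eq:layer} and exchange the integrals.
\end{proof}

For $\eta=0$, we have $\EE[X(v)_+]=\frac12\EE|X(v)|\le\frac12\sqrt{v(1-v)/K}$. Hence
\[
\EE[W^\pm]\le\frac1{2\sqrt K}\int_0^1\sqrt{\frac{1-v}{v}}\,\log\frac1v\,{\rm d}v=\frac{\pi(1+2\log2)}{4\sqrt K}.
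\]
Here the integral is minus the derivative of the beta function ${\rm B}(s,3/2)$ at $s=1/2$.
This proves (iii), and \eqref{eq:new} follows by adding the two tails. \qed

\section{Proof of Theorem~\ref{th:opt}}\label{app:opt}

\paragraph{Extremal problems.}
Fix $a\in(0,\infty)$ and $R>1$. Let $N$ be standard normal and $b=\Phi^{-1}(e^{-a})$.
Take two surely feasible inputs with
\[
f(\x_1)=N,\qquad f(\x_2)=b+R(N-b).
\]
Let the $q$ pending inputs be additional points, infeasible and with deterministic values.
If $N\le b$, then $f_*=N$. If $N>b$, then $f_*\to\infty$ as $R\to\infty$.
Put $M=-\log\Phi(N)$.
Then $D_{\x_1}=-\log\Phi(f_*)\le M$ converges to $Y_a$ almost surely and in $L^2$.
For $a=0$, omitting $\x_2$ gives $D_{\x_1}=Y_0$.
Together with Theorem~\ref{th:main}(i), this proves the claim on the variance.

\paragraph{A minimax identity.}
Parametrize $a\in[0,\infty]$ by $m=m_a\in[0,1]$. For $\lambda<1$,
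\[
\frac{{\rm d}}{{\rm d}m}\EE[e^{\lambda Y_a}]=\frac{e^{\lambda a}-1}{a}.
\]
This is nondecreasing in $a$, hence nonincreasing in $m$.
It follows that $\Lambda_a(\lambda)$ is concave and continuous in $m\in[0,1]$. It is also convex and continuous in $\lambda<1$.
Sion's minimax theorem gives
\[
I(y)=\min_{a\in[0,\infty]}I_a(y),\qquad I_a(y)\coloneqq\sup_{\lambda<1}\{\lambda y-\Lambda_a(\lambda)\}.
\]
For $y>-1$, we have $I_0(y)=y-\log(1+y)$.
Thus the convex function $I$ is finite, and so continuous, on $(-1,\infty)$.
Since $I_\infty(y)$ equals $y$ for $y>0$ and $\infty$ for $y<0$, the minimizing $a$ is finite whenever $y>-1$ and $y\ne0$.
For finite $a$, $\EE[e^{\lambda Y_a}]=\infty$ when $\lambda\ge1$, so $I_a$ is the Cram\'er rate function of $Y_a-m_a$.

\paragraph{The exponents.}
Take $y>-1$ with $\pm y>\xi$, and a finite $a$ with $I_a(y)=I(y)$.
Let $\bar Y$ be the mean of $K$ independent copies of $Y_a$.
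Letting $R\to\infty$ for each fixed $K$, and then applying Cram\'er's lower bound for open sets, we get
\[
\sup_{\cP(q,C),\,\x}\Pr\{\pm(\alpha(\x)-L(\x))\ge\xi\}\ge\Pr\{\pm(\bar Y-m_a)>\xi\}\ge e^{-K(I(y)+o(1))}.
\]
Now let $y\to\pm\xi$.
For the converse, the pointwise event implies $W^\pm\ge\xi$.
By Theorem~\ref{th:main}(iii) or Theorem~\ref{th:par}, $\EE[W^\pm]\le e_K$ throughout $\cP(q,C)$ for a sequence $e_K\to0$.
Theorem~\ref{th:main}(ii) gives $\Pr\{W^\pm\ge\xi\}\le e^{-KI(\pm(\xi-e_K))}$ for large $K$, and continuity of $I$ completes the proof. \qed

\section{Proof of Theorem~\ref{th:local}}\label{app:local}

Put $r=\ell^{-1}\log(e/\ell)\ge1$ and $\eta=\sqrt{r/K}\le1$.
The Cauchy--Schwarz inequality and the binomial Chernoff bound give
\[
\EE[X(v)_+]\le\sqrt{v/K}\,\Pr\{\pm(\hat F(v)-v)>\eta v\}^{1/2}\le\sqrt{v/K}\,e^{-rv/6}.
\]
Apply Lemma~\ref{lem:kac} with both signs:
\[
\EE\sup_{L(\x)\le\ell}|\alpha(\x)-L(\x)|
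\le\eta\ell+\frac2{\sqrt K}\int_0^1\frac{e^{-rv/6}}{\sqrt v}\log\frac1v\,{\rm d}v
\lesssim\eta\ell+\frac{\log(er)}{\sqrt{Kr}}.
\]
Since $\log(er)\le2\log(e/\ell)$, this is the upper bound.

For the lower bound, use the problem of Appendix~\ref{app:opt} with $m_a=\ell/2$, so that $L(\x_1)\le\ell$ for large $R$.
Here $1+a\asymp\log(e/\ell)$, $\VV[Y_a]\asymp(1+a)\ell$ and $\EE[Y_a^4]\lesssim(1+a)^3\ell$.
Let $S=K(\bar Y-m_a)$.
Because $K\ell\gtrsim1+a$, we have $\EE[S^4]\lesssim(\EE[S^2])^2$.
H\"older's inequality yields
\begin{align}
\EE|S|\ge(\EE[S^2])^{3/2}/(\EE[S^4])^{1/2}\gtrsim(\EE[S^2])^{1/2}.
\label{eq:holder}
\end{align}
The right side is of order $\sqrt{K\ell\log(e/\ell)}$. Divide by $K$ and let $R\to\infty$. \qed

\section{Proof of Theorem~\ref{th:par}}\label{app:par}

Let $\eps_1,\eps_2,\dots$ be independent random signs.
Besides symmetrization, we use four standard facts.
\begin{enumerate}
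\item[(F1)] If $|a_k(\theta)-a_k(\theta')|\le|b_k(\theta)-b_k(\theta')|$ for all $k,\theta,\theta'$, then $\EE\sup_\theta\sum_k\eps_ka_k(\theta)\le\EE\sup_\theta\sum_k\eps_kb_k(\theta)$ \citep{Meir2003}.
\item[(F2)] For a class of sets of VC dimension at most $d$ and any points $p_1,\dots,p_n$, we have $\EE\sup_A\sum_k\eps_k\one_A(p_k)\lesssim\sqrt{nd}$ \citep{BLM2013}.
\item[(F3)] Consider $J$ sums, each of $n$ i.i.d.\ centered terms in $[-1,1]$ with variance at most $\sigma^2$. Their expected maximum is $\lesssim\sigma\sqrt{n\log(2J)}+\log(2J)$ \citep{BLM2013}.
\item[(F4)] If $t^1,\dots,t^J\in[-1,1]^n$ have pairwise Euclidean distances at least $a$, then $\EE\max_j\sum_k\eps_kt^j_k\gtrsim\min\{a\sqrt{\log J},a^2\}$ \citep{Talagrand2014}.
\end{enumerate}
Let $P$ be the standard Gaussian law of $\zeta=(\zeta_1,\dots,\zeta_C)\in(\RR^q)^C$, and let $\zeta^1,\zeta^2,\dots$ be independent copies.
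Let $\cB$ be the class of products $H_1\times\dots\times H_C$ in which each $H_c$ is an open or closed halfspace of $\RR^q$, the empty set, or $\RR^q$.

\subsection{Products of Halfspaces}

\begin{lem}\label{lem:half}
For all $n\ge0$, $\ \EE\sup_{B\in\cB}\sum_{k=1}^n\eps_k\one_B(\zeta^k)\lesssim\sqrt{n\Gamma}$.
\end{lem}

\begin{proof}
For $q=1$, the sets are boxes in $\RR^C$, whose VC dimension is at most $2C$, so (F2) applies.
For $n\le\Gamma$, the claim is trivial.
Assume $q\ge2$ and $n>\Gamma$. Then $qC\tau_C\le2\Gamma$.

\emph{Approximating sets.}
For $0<\eta\le1$, put $T=2\sqrt{\log(eC/\eta)}\ge2$ and $\Delta=\eta/T$.
Fix a $(\Delta/T)$-net of the unit sphere with at most $(3T^2/\eta)^q$ points.
Write the factors of $B\in\cB$ as $\{\ip{w_c}{\zeta_c}\le t_c\}$, possibly with strict inequality, where $|w_c|=1$ and $t_c\in[-\infty,\infty]$.
Let $w_c'$ be a nearest net point to $w_c$.
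Obtain $t_c'$ by clipping $t_c$ to $[-T,T]$ and rounding to a nearest multiple of $\Delta$.
Define
\[
B^\pm=\prod_c\{\ip{w_c'}{\zeta_c}\le t_c'\pm2\Delta\},\qquad
E_B=\bigcup_c\bigl(\{|\ip{w_c}{\zeta_c}|\ge T\}\cup\{|\ip{w_c-w_c'}{\zeta_c}|\ge\Delta\}\bigr).
\]
Outside $E_B$, we have $\one_{B^-}\le\one_B\le\one_{B^+}$. Thus
\begin{align}
|\one_B-\one_{B^-}|\le\one_{B^+\setminus B^-}+\one_{E_B}.
\label{eq:sandwich}
\end{align}
There are at most $(3T^2/\eta)^{(q+1)C}$ pairs $(B^-,B^+)$, and the logarithm of this number is $\lesssim\Gamma\log(e/\eta)$.

The Gaussian hazard rate $\phi/(1-\Phi)$ is increasing and is at most $T+1$ at $T$.
Hence $\phi(s)\le(T+1)(1-\Phi(s))+\phi(T)$ for all $s$. For any $s_1,\dots,s_C$, this gives
\[
\sum_c\phi(s_c)\prod_{c'\ne c}\Phi(s_{c'})\le(T+1)+C\phi(T)\le2T,
\]
because the numbers $(1-\Phi(s_c))\prod_{c'\ne c}\Phi(s_{c'})$ are probabilities of disjoint events.
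The left side is the derivative of $\prod_c\Phi(s_c)$ under a common shift of the $s_c$.
Therefore $P(B^+\setminus B^-)\le8T\Delta=8\eta$.
The set $E_B$ is a union of sets $\{\ip{v}{\zeta_c}\ge T\}$ with $|v|\le1$, four for each $c$.
Thus $P(E_B)\le4Ce^{-T^2/2}\le4\eta$, and $P(B\triangle B^-)\le12\eta$.

\emph{Exceptional samples.}
Let $N_c=\max_{|v|\le1}\#\{k\le n:\ip{v}{\zeta^k_c}\ge T\}$.
If $N_c\ge j$, some $j$ of the vectors $\zeta_c^k$ have a sum of norm at least $jT$.
Since $\EE[e^{\chi_q^2/4}]=2^{q/2}$,
\[
\Pr\{N_c\ge j\}\le\binom nj\Pr\{\chi_q^2\ge jT^2\}\le2^{q/2}\Bigl(\frac{n\eta}{Cj}\Bigr)^j .
\]
This is at most $2^{-j/2}$ for $j\ge\max\{q,2n\eta/C\}$, so $\EE[N_c]\le q+2n\eta/C+3$.
Every $E_B$ contains at most $4\sum_cN_c$ samples.
Combining this with \eqref{eq:sandwich}, and applying (F3) to the centered counts of the sets $B^+\setminus B^-$, we obtain
\begin{align}
\EE\sup_{B\in\cB}\sum_{k=1}^n|\one_B-\one_{B^-}|(\zeta^k)\lesssim n\eta+\Gamma\log(e/\eta).
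\label{eq:rem}
\end{align}

\emph{Chaining.}
Let $m$ be the least integer with $2^{-m}\le\sqrt{\Gamma/n}$.
For $0\le i\le m$, let $B_i$ be the set $B^-$ constructed with $\eta=2^{-i}$, and let $B_{-1}=\emptyset$. Then
\[
\one_B=\sum_{i=0}^m(\one_{B_i}-\one_{B_{i-1}})+(\one_B-\one_{B_m}).
\]
The $i$-th difference has second moment $\lesssim2^{-i}$ and ranges over a family whose log-cardinality is $\lesssim\Gamma(i+1)$.
By (F3) and \eqref{eq:rem}, the expectation in the lemma is at most a constant times
\[
\sum_{i=0}^m\Bigl(\sqrt{n2^{-i}\Gamma(i+1)}+\Gamma(i+1)\Bigr)+n2^{-m}\lesssim\sqrt{n\Gamma}+\Gamma(m+1)^2 .
\]
Finally, $(m+1)^2\lesssim2^m\le2\sqrt{n/\Gamma}$.
\end{proof}

\subsection{Upper Bound}

Write the pending values of $f,g_1,\dots,g_C$ as affine images of independent standard Gaussian vectors $\zeta_0,\zeta_1,\dots,\zeta_C\in\RR^q$, all independent of $U$.
Given $\cH$, the values $f(\x),g_1(\x),\dots,g_C(\x)$ are independent Gaussians.
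Their variances are deterministic, and each mean is affine in the corresponding $\zeta_c$. Hence
\[
Z_{\x}\coloneqq Z_{\x}(f_*\mid\cH)=\pi_0(\zeta_0,f_*)\prod_{c=1}^C\pi_c(\zeta_c),
\]
where each $\pi_c$ is a $[0,1]$-valued monotone function of a linear form in its arguments.
For $j\ge1$, write $\pi_c^{j/2}=\int_0^1\one\{\pi_c^{j/2}>y\}\,{\rm d}y$.
This expresses $Z_{\x}^{j/2}$ as a mixture of functions $\one_A(\zeta_0,f_*)\one_B(\zeta)$, where $B\in\cB$ and $A$ is a halfspace of $\RR^{q+1}$.
Samples with $f_*=-\infty$ belong to every such $A$, so they contribute zero to the expected supremum over $A$.

Adjoin the function $Z=0$ to the class, so that all the suprema below are nonnegative.
Symmetrization and the series $D_{\x}=\sum_{j\ge1}Z_{\x}^j/j$ give
\begin{align}
K\,\EE[W]\le4\,\EE\sup_{\x}\sum_k\eps_kD_{\x,k}\le4\sum_{j\ge1}\frac{\rho_j}{j},
\qquad\rho_j\coloneqq\EE\sup_{\x}\sum_k\eps_kZ_{\x,k}^j .
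\label{eq:series}
\end{align}
Fix $j$ and put $\omega_k=(1-U_k)^{j/2}$.
By \eqref{eq:env}, $|Z_{\x,k}^j-Z_{\x',k}^j|\le2\omega_k|Z_{\x,k}^{j/2}-Z_{\x',k}^{j/2}|$.
We apply (F1), then the mixture representation, and then (F1) again with $\one_A\one_B=(\one_A+\one_B-1)_+$.
With the indicators evaluated at the $k$-th sample, this gives
\begin{align*}
\rho_j&\le2\,\EE\sup_{A,B}\sum_k\eps_k\omega_k\one_A\one_B
\le2\,\EE\sup_{A,B}\sum_k\eps_k\omega_k(\one_A+\one_B)\\
&\le2\int_0^1\EE\sup_{A,B}\sum_{k:\,\omega_k>y}\eps_k(\one_A+\one_B)\,{\rm d}y .
\end{align*}
Condition on $U_1,\dots,U_K$, and let $n_y=\#\{k:\omega_k>y\}$.
The $\zeta^k$ are still i.i.d.\ with law $P$.
By (F2) with $d=q+2\le3\Gamma$ and Lemma~\ref{lem:half}, the conditional expectation of the last supremum is $\lesssim\sqrt{n_y\Gamma}$.
Since $\EE[n_y]=K(1-y^{2/j})\le(2K/j)\log(1/y)$, Jensen's inequality gives $\rho_j\lesssim\sqrt{K\Gamma/j}$.
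The series $\sum_jj^{-3/2}$ converges, so \eqref{eq:series} yields $\EE[W]\lesssim\sqrt{\Gamma/K}$.
Also $\EE[W]\le2$ by \eqref{eq:env}.

\subsection{Lower Bound}

\paragraph{A separated family.}
Put $p=1/(2C)$, $t=\Phi^{-1}(1-p)\ge0$ and $\delta=1/(2+t)$.
Since $t\sim\sqrt{2\log C}$ as $C\to\infty$, we have $\log(1/\delta)\gtrsim\tau_C$ for all $C\ge1$.
Take a maximal $\delta$-separated subset of the unit sphere of $\RR^q$, of size $J\ge2$.
Its projection is a $\delta$-cover of the unit ball of $\RR^{q-1}$, so $J\ge\delta^{-(q-1)}$. Therefore $C\log J\gtrsim\Gamma$.

For distinct members $w,w'$, let $\varrho=\ip{w}{w'}\le1-\delta^2/2$.
The pair $(\ip{w'}{\zeta_c},\ip{w}{\zeta_c})$ has the law of $(N,\varrho N+\sqrt{1-\varrho^2}N')$, where $N,N'$ are independent standard normals.
If $t<N\le t+\delta$ and $N'\le-\sqrt2$, the second coordinate is at most $t$.
This is clear for $\varrho\le0$, and follows from $1-\varrho^2\ge\delta^2/2$ for $\varrho>0$.
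On $[t,\infty)$, the Gaussian hazard rate is at least $\max\{t,\sqrt{2/\pi}\}\ge1/(4\delta)$. Consequently,
\begin{align}
\Pr\{\ip{w}{\zeta_c}\le t<\ip{w'}{\zeta_c}\}\ge(1-e^{-1/4})\,\Phi(-\sqrt2)\,p .
\label{eq:sep}
\end{align}

Among the $J^C$ sequences $(w_1,\dots,w_C)$ of these directions, a Hamming ball of radius $C/8$ has at most $2^{0.55C}J^{C/8}\le J^{3C/4}$ members.
Greedy selection therefore gives at least $J^{C/4}$ sequences that differ pairwise in more than $C/8$ positions.
Let $\cB_0$ consist of the corresponding sets $B=\prod_c\{\ip{w_c}{\zeta_c}\le t\}$.
They all have the same mass $(1-p)^C\in[1/2,e^{-1/2}]$, and $\log|\cB_0|\gtrsim\Gamma$.

Take distinct $B,B'\in\cB_0$.
For each position $c$ at which they differ, consider the event that the inequalities in \eqref{eq:sep} hold at $c$ and that both constraints hold at every other position.
These events are disjoint subsets of $B\setminus B'$.
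Each has probability $\gtrsim p(1-2p)^{C-1}\ge p/e$.
Hence $P(B\triangle B')\ge c_0$ for an absolute constant $c_0>0$.

\paragraph{Its empirical error.}
Let $P_K$ be the empirical law of $\zeta^1,\dots,\zeta^K$, and let $h=\min\{\Gamma,K\}$. We claim that
\begin{align}
\rho\coloneqq\EE\max_{B\in\cB_0}|P_K(B)-P(B)|\gtrsim\sqrt{h/K}.
\label{eq:rho}
\end{align}
A single set gives $\rho\gtrsim K^{-1/2}$, by the moment comparison \eqref{eq:holder} for a centered binomial variable.
So we may assume that $h$ exceeds a large absolute constant.
Keep $\lceil e^{c_1h}\rceil$ of the sets, where $c_1>0$ is a small absolute constant.
For each pair, $\Pr\{P_K(B\triangle B')<c_0/2\}\le e^{-c_0K/8}$.
Thus, with probability at least $1/2$, the vectors $(\one_B(\zeta^k))_{k\le K}$ of the retained sets are pairwise at distance at least $\sqrt{c_0K/2}$.
We use (F4) on this event; off it, the expected maximum over the signs is still nonnegative.
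Since $P(B)$ is constant on $\cB_0$, desymmetrization gives
\[
\sqrt{Kh}\lesssim\EE\max_B\sum_k\eps_k\one_B(\zeta^k)=\EE\max_B\sum_k\eps_k\bigl(\one_B(\zeta^k)-P(B)\bigr)\le2K\rho .
\]
This proves \eqref{eq:rho}.

\paragraph{The GP problem.}
Set all $z_c=0$, and let $N$ be a standard normal independent of $\zeta$.
The domain consists of the following inputs:
\begin{itemize}
\item the pending inputs $\x^{(1)},\dots,\x^{(q)}$, with $f(\x^{(i)})=0$ and $g_c(\x^{(i)})$ equal to the $i$-th coordinate of $\zeta_c$;
\item an input $\x_B$ for each $B\in\cB_0$, with $f(\x_B)=N$ and $g_c(\x_B)=t-\ip{w_c}{\zeta_c}$;
\item two inputs with all $g_c=1$ and with objective values $0$ and $N$.
\end{itemize}
This problem belongs to $\cP(q,C)$, and $f_*=\max\{N,0\}$.
Hence $D_{\x_B}=Y\one_B(\zeta)$, where $Y=-\log\Phi(\max\{N,0\})$.
The variable $Y$ is independent of $\zeta$ and has the law of $\min\{M,\log2\}$, so $\EE[Y]=1/2$.
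Jensen's inequality, conditionally on $\zeta^1,\dots,\zeta^K$, gives $\EE[W]\ge\rho/2$.
With \eqref{eq:rho}, this proves the theorem. \qed

\section{Proof of Remark~\ref{rem:nondeg}}\label{app:nondeg}

Each problem used for a lower bound has a finite domain.
Add an independent centered Gaussian of variance $\sigma^2$ to every value of $f,g_1,\dots,g_C$.
The processes remain independent, and their covariances become positive definite.
In the unperturbed problems, $\Pr\{g_c(\x)=z_c\}=0$ for all $c$ and $\x$.
Hence the feasible set and $f_*$ converge almost surely as $\sigma\to0$.
At the inputs $\x_1$ and $\x_B$, the conditional means and variances given $\cH$ converge as well, and the limiting conditional variance of the objective is $1$.
Thus $D_{\x}$ converges almost surely at these inputs, and also in $L^2$ by the tail bound in \eqref{eq:env}.
For each fixed $K$, the lower bounds on variances, expected errors and probabilities of strict deviations therefore pass to the supremum over $\sigma>0$. \qed

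\end{document}
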